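# ON THE REGULARIZATION PROPERTY OF STRUCTURE-EXPLOITING QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized structure-exploiting Powell-symmetric-Broyden (RSE-PSB) method of Kuess and Walther corrects the Levenberg-Marquardt (LM) method by a secant approximation of the second-order term. We ask whether it is a regularization method. Without a safeguard it is not. For every injective linear operator with non-closed range and every summable sequence of regularization parameters, arbitrarily small initial errors can send the iterates to infinity. The published globalization fails as well, for a range of its parameters that includes those of the published experiment.

We then impose an explicit lower bound on the regularization parameter and prove that the method becomes a locally convergent regularization method in two settings. The first covers attainable data under the tangential cone condition, with a Lipschitz derivative and the discrepancy principle. The second allows residuals of any size, under weak cone conditions on the misfit and Hilbert-Schmidt smoothness of the second derivative, with a gradient threshold $\eta$ that is large compared with the noise level. In the second setting, a variant that also updates after rejected steps needs $O(\eta^{-2/3}\log(1/\eta))$ evaluations. On one problem of this class, LM needs at least a constant times $\eta^{-1}/\log^3(1/\eta)$ steps for every choice of its parameters.

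*2020 Mathematics Subject Classification.* 65J20, 47J06, 90C53.

*Key words and phrases.* Iterative regularization, secant methods, tangential cone condition, large residuals, complexity.

## 1. Introduction

Let $F$ be an operator between real Hilbert spaces $X$ and $Y$. We seek a least-squares solution of $F(x)=y$ from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. The misfit and the two parts of its Hessian are

$$J^\delta(x)=\tfrac12\|F(x)-y^\delta\|^2,\qquad C(x)=F'(x)^*F'(x),\qquad Z(x)=F''(x)^*(F(x)-y^\delta),$$

where $F''(x)^*w$ denotes the Hessian of $\langle w,F(\cdot)\rangle$ at $x$. The LM method discards $Z$. Kuess and Walther [15] proposed to approximate it instead. With $g_k=\nabla J^\delta(x_k)$, their RSE-PSB method reads

$$(C(x_k)+A_k+\alpha_kI)s_k=-g_k,\qquad x_{k+1}=x_k+s_k,\qquad A_{k+1}=\mathrm{PSB}(A_k;x_k,s_k). \tag{1.1}$$

Here, with $\tilde y=(F'(x+h)-F'(x))^*(F(x+h)-y^\delta)$ and $d=\tilde y-Ah$,

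$$\mathrm{PSB}(A;x,h)=A+\frac{d\otimes h+h\otimes d}{\|h\|^2}-\frac{\langle d,h\rangle}{\|h\|^4}\,h\otimes h. \tag{1.2}$$

Their globalization, called GRSE, multiplies $\alpha_k$ by $\theta<1$ after a successful step and increases it otherwise.

The method is designed for ill-posed problems, but its analysis does not reach them. Theorems 3.7 and 3.8 of [15] require the first system operator $B_0$ to satisfy $\|B_0^{-1}\|\le b$ and to lie within $1/(2b)$ of the Hessian at the minimizer. This makes that Hessian invertible, so it can be compact only if $\dim X<\infty$. The global result in [15] concerns the gradients of bounded iterates in finite dimensions.

Two questions therefore remain. Do the stopped iterates approach a solution as $\delta\to0$? Is the secant correction ever provably better than LM on an ill-posed problem? This paper addresses both.

**Related Work.** Under tangential cone conditions, the regularization property is known for the Landweber iteration [10], for LM [9, 16], and for a trust-region method [1]. Kindermann [14] gave weaker conditions for the gradient method, and Bellavia and Riccietti [2] treated small nonzero residuals. The closest result for a secant method is Kaltenbacher's analysis of Broyden's method [12], which uses an invariance condition on the derivatives. We know of no published regularization theorem for a secant method under the tangential cone condition or for large residuals.

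The classical theory of secant updates [3, 5, 7] assumes an invertible Hessian or Jacobian. It is well known that a structured secant term can be slow to vanish when the residual does; this motivated the sizing strategy in [4]. The globalization in [15] follows Kanzow and Steck [13].

We regard (1.1) as an inexact proximal step. Rockafellar [19] requires summable errors. A fixed relative error generally calls for a corrective step [6, 20], which (1.1) lacks. Quasi-Newton methods with corrective steps and momentum are analyzed in [11, 17]. For convex problems in $\mathbb R^n$ their rates are better than ours, but they are not studied as regularization methods. Our counting argument adapts the one of Jiang and Mokhtari [11]. Updating after rejected steps goes back to Powell [18].

**Contribution.** First, we show that a lower bound on $\alpha_k$ turns GRSE into a locally convergent regularization method (Theorem 3.3). The bound is

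$$\alpha_k\ge\Big(\frac{\beta\log^2t_k}{t_k}\Big)^{1/3},\qquad t_k=e+\sum_{j<k}\alpha_j^{-1}, \tag{1.3}$$

with any $\beta>0$. The update (1.2) is unchanged, and $A_0$ may be any self-adjoint Hilbert-Schmidt operator. For attainable data, the tangential cone condition and a Lipschitz derivative suffice. For arbitrary residuals, we need weak cone conditions on the misfit and Hilbert-Schmidt smoothness of $F''$.

Second, under the latter assumptions, a variant with a simpler acceptance test and updates after rejections reaches the gradient threshold $\eta$ in $O(\eta^{-2/3}\log(1/\eta))$ evaluations (Theorem 4.1). In the worst case over this class, LM is polynomially slower, whatever its parameters (Proposition 4.2). The variant remains Q-super-linearly convergent when the Hessian is invertible (Corollary 4.3).

Third, a safeguard is necessary. With summable parameters, (1.1) fails to converge locally on every injective ill-posed linear problem (Theorem 5.1). GRSE itself can diverge when its angle parameter satisfies $p\le\theta/2$, even with exact data and $A_0=Z(x_0)$ (Theorem 5.2).

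**Structure of the paper.** Section 2 states the assumptions and a convergence criterion for Newton-type steps. Section 3 introduces the safeguarded method and proves that it regularizes. Section 4 compares its cost with that of LM. Section 5 contains the divergence results, and Section 6 concludes.

## 2. Regularized Newton-type methods in Hilbert spaces

Let $U$ be the closed ball of radius $\rho$ around $x^*$, and let $F$ be continuously differentiable near $U$. We write $J=J^0$, assume that $x^*$ minimizes $J$ on $U$, and set

$$f=J-J(x^*),\qquad \mathcal S=\{z\in U: f(z)=0\}.$$

Throughout, $0\le\delta\le1$ and $\hat s=s/\|s\|$.

**Assumptions 2.1.**

**A1** On $U$, the derivative $F'$ is bounded by $M$ and Lipschitz continuous with constant $L$.

**A2** There are $\gamma,\Gamma>0$ such that, for all $x,v\in U$ and $z\in\mathcal S$,

$$\langle\nabla f(x),x-z\rangle\ge\gamma f(x), \tag{2.1}$$

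$$\langle\nabla f(x),z-v\rangle\le\Gamma\big(\langle\nabla f(x),x-z\rangle+f(v)\big). \tag{2.2}$$

**Remark 2.2.** Condition (2.1) is the weak tangential cone condition, and (2.2) plays the role of the balancing condition in [14]. Both hold in the following two cases.

(a) Suppose that $F(x^*)=y$ and that the tangential cone condition

$$\|F(x)-F(v)-F'(x)(x-v)\|\le\omega\|F(x)-F(v)\| \tag{2.3}$$

holds on $U$ with $\omega<1$. Then (2.1) holds with $\gamma=2(1-\omega)$, and (2.2) follows from

$$\|F'(x)(z-v)\|\le(1+\omega)\big(2\|F(x)-y\|+\|F(v)-y\|\big).$$

(b) Suppose that $H\preceq J''(x)\preceq\Gamma H$ on $U$ for some $H\succeq0$. Convexity gives (2.1). The left side of (2.2) is at most $\Gamma\|H^{1/2}(x-z)\|\,\|H^{1/2}(v-z)\|$, which gives (2.2). Here $H$ may be compact and the residual may have any size.

In addition to Assumptions 2.1, we work in one of two settings. In each, $k_*$ denotes the stopping index.

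**Setting I (attainable data).** We have $F(x^*)=y$, and (2.3) holds with some $\omega<1$ for all $x\in U$ and $v\in\mathcal S$. The iteration stops as soon as $\|F(x_k)-y^\delta\|\le\tau\delta$, where $\tau>(1+\omega)/(1-\omega)$.

**Setting II (arbitrary residual).** The operator $F$ is twice continuously differentiable and, for $x,v\in U$ and $w\in Y$,

$$\|F''(x)^*w\|_{HS}\le L\|w\|,\qquad \|F''(x)^*w-F''(v)^*w\|_{HS}\le L\|x-v\|\|w\|.$$

The iteration stops as soon as $\|g_k\|\le\eta$, where $0\le\eta\le1$. This is the type of rule used in [15].

In both settings there are a function $\varphi\ge0$ on $U$, equal to $J^\delta$ up to a constant, and a number $\nu\ge0$ such that

$$\langle\nabla J^\delta(x),x-z\rangle\ge\gamma\varphi(x)-\nu\qquad(z\in\mathcal S) \tag{2.4}$$

at every $x\in U$ at which the iteration does not stop.

In Setting I, take $\varphi=J^\delta$ and $\nu=0$. With $r=F(x)-y^\delta$ we have $\|r-F'(x)(x-z)\|\le\omega\|r\|+(1+\omega)\delta$. Thus (2.4) holds once $\gamma$ is decreased to at most $2(1-\omega-(1+\omega)/\tau)$.

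In Setting II, take $\varphi=J^\delta-J^\delta(x^*)+M\rho\delta$ and $\nu=2M\rho(1+\gamma)\delta$. Then (2.4) follows from (2.1), since $f\le\varphi\le f+2M\rho\delta$ and $\|\nabla J^\delta-\nabla J\|\le M\delta$.

For exact data, $\varphi=f$, $\nu=0$, and (2.4) holds on all of $U$.

**Definition 2.3 (Descent sequence).** A descent sequence consists of points $x_k\in U$ and numbers $\alpha_k>0$ such that the steps $s_k=x_{k+1}-x_k$ satisfy, for some $c_0>0$,

$$\Delta_k:=J^\delta(x_k)-J^\delta(x_{k+1})\ge c_0\alpha_k\|s_k\|^2. \tag{2.5}$$

We define $t_k$ as in (1.3) and put $w_k=1/(\alpha_kt_k)$, so that $t_{k+1}=(1+w_k)t_k$. Numbers $\sigma_k\in[0,1]$ are called *defect bounds* if

$$\|g_{k+1}+\alpha_ks_k\|\le\sigma_k\alpha_k\|s_k\|\qquad\text{whenever }\sigma_k<1.$$

Indices with $\sigma_k<1$ are called *good*.

**Lemma 2.4 (Energy estimate).** *Let $z\in\mathcal S$ and $V_k=\|x_k-z\|^2+2\gamma t_k\varphi(x_k)$. Suppose that a descent sequence satisfies (2.4) at $x_{m+1},\dots,x_n$ and that $\sum_{k=m}^{n-1}\sigma_k^2w_k\le S$. Then, with $K_0=1+1/(\gamma c_0)$,*

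$$V_n+\gamma\sum_{k=m}^{n-1}t_k\Delta_k\le e^{K_0S}(V_m+2\nu t_n). \tag{2.6}$$

*Proof.* Put $e_k=x_k-z$. For a good index, insert the defect bound into $\|e_{k+1}\|^2-\|e_k\|^2=2\langle s_k,e_{k+1}\rangle-\|s_k\|^2$ and use $2\sigma_k-1\le\sigma_k^2$. For any other index, expand the square. In both cases,

$$\|e_{k+1}\|^2-\|e_k\|^2\le-\frac{2\langle g_{k+1},e_{k+1}\rangle}{\alpha_k}\mathbf 1_{\sigma_k<1}+2\sigma_k\|s_k\|\|e_k\|+\sigma_k^2\|s_k\|^2. \tag{2.7}$$

By (2.5),

$$\|s_k\|^2\le w_kt_k\Delta_k/c_0\le w_kt_k\varphi(x_k)/c_0. \tag{2.8}$$

Young's inequality therefore bounds the last two terms of (2.7) by $\gamma t_k\Delta_k+\sigma_k^2w_kV_k/(\gamma c_0)$. Moreover,

$$t_{k+1}\varphi(x_{k+1})-t_k\varphi(x_k)=\varphi(x_{k+1})/\alpha_k-t_k\Delta_k. \tag{2.9}$$

Add $2\gamma$ times (2.9) to (2.7). For a good index, (2.4) cancels the term $2\gamma\varphi(x_{k+1})/\alpha_k$ up to $2\nu/\alpha_k$. For any other index, this term is at most $w_kV_k=\sigma_k^2w_kV_k$. Hence

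$$V_{k+1}+\gamma t_k\Delta_k\le(1+K_0\sigma_k^2w_k)V_k+2\nu/\alpha_k,$$

and induction gives (2.6). □

The following condition takes the place of the Dennis-Moré condition [5]. The energy above is familiar from the proximal point method [8], and the Cauchy argument below follows [10, 14].

**Theorem 2.5 (Strong convergence for exact data).** *Let Assumptions 2.1 hold and $\delta=0$. If an infinite descent sequence satisfies $t_k\to\infty$ and*

$$\sum_k\frac{\sigma_k^2}{\alpha_kt_k}<\infty, \tag{2.10}$$

*then it converges in norm to a point of $\mathcal S$, and $t_kf(x_k)\to0$.*

*Proof.* Take $z=x^*$. Lemma 2.4 gives $\sum t_k\Delta_k<\infty$. By (2.8), (2.10) and the Cauchy-Schwarz inequality, $\sum\sigma_k\|s_k\|<\infty$. It then follows from (2.7) and (2.1) that $\|e_k\|$ converges and that

$$\gamma\sum_{k\text{ good}}\frac{f(x_{k+1})}{\alpha_k}\le\sum_{k\text{ good}}\frac{\langle g_{k+1},e_{k+1}\rangle}{\alpha_k}<\infty. \tag{2.11}$$

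Since $t_k\to\infty$, we have $\sum w_k=\infty$. The indices that are not good contribute a finite amount, so $\sum_{\text{good}}1/\alpha_k=\infty$. As $f(x_k)$ is nonincreasing, (2.11) gives $f(x_k)\to0$. Consequently, $t_nf(x_n)\le\sum_{k\ge n}t_k\Delta_k\to0$.

For $m<n$,

$$\|x_n-x_m\|^2=\|e_m\|^2-\|e_n\|^2+2\sum_{k=m}^{n-1}\langle s_k,e_n\rangle.$$

Condition (2.2) with $v=x_n$ yields

$$\langle s_k,e_n\rangle\le\rho\sigma_k\|s_k\|+\frac{\Gamma}{\alpha_k}\big(\langle g_{k+1},e_{k+1}\rangle+f(x_n)\big)\mathbf 1_{\sigma_k<1}.$$

The sum is thus bounded above by the tails of two convergent series plus $\Gamma t_nf(x_n)$. Hence $(x_k)$ is a Cauchy sequence, and its limit lies in $\mathcal S$. □

## 3. A safeguarded structure-exploiting PSB method

For a trial step $s$ with parameter $\alpha$, put

$$\mathrm{ared}=J^\delta(x_k)-J^\delta(x_k+s),\qquad \mathrm{pred}=\tfrac\alpha2\|s\|^2-\tfrac12\langle g_k,s\rangle.$$

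We consider two variants.

- **Variant G** uses the test of [15]: $\mathrm{ared}>c\,\mathrm{pred}$ and $\mathrm{pred}>p\|g_k\|\|s\|$, where $c,p\in(0,1)$.
- **Variant P** uses the test $\mathrm{ared}\ge\frac12\alpha\|s\|^2$ and probes each rejected direction.

---

**Algorithm 1** Safeguarded RSE-PSB method

**Require:** $x_0$; a self-adjoint Hilbert-Schmidt operator $A=A_0$; $\alpha_{-1},\beta>0$; $0<\theta<1<\Theta$; $t_0=e$.

For $k=0,1,\dots$, until the stopping rule holds at $x_k$:

1. Set $\alpha=\max\{\theta\alpha_{k-1},(\beta\log^2t_k/t_k)^{1/3}\}$.
2. Let $B=C(x_k)+A+\alpha I$. If $B$ is invertible, set $s=-B^{-1}g_k$. Otherwise choose $s\in\ker B\setminus\{0\}$.
3. Reject the trial if $B$ is not invertible, if $x_k+s\notin U$, or if the test fails. At the $i$-th rejection of the run, Variant P replaces $A$ by $\mathrm{PSB}(A;x_k,\frac{\rho}{2i^2}\hat s)$. After a rejection, both variants replace $\alpha$ by $\Theta\alpha$ and return to 2.
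4. Set $\alpha_k=\alpha$, $s_k=s$, $x_{k+1}=x_k+s$ and $t_{k+1}=t_k+1/\alpha$. Replace $A$ by $\mathrm{PSB}(A;x_k,s)$.

---

Step 2 is well defined by the Fredholm alternative, because $A$ is compact. By (2.4) and the stopping rules, $g_k\ne0$ for $k<k_*$. Apart from the treatment of singular systems and of points outside $U$, Variant G is GRSE with the bound (1.3).

Both variants generate descent sequences. For Variant G, we have $\mathrm{pred}\ge\frac\alpha2\|s\|^2-\mathrm{pred}/(2p)$, which gives (2.5) with $c_0=cp/(1+2p)$. Furthermore, (1.3) implies

$$w_k\le\bar w:=\beta^{-1/3},\qquad\sum_{k<n}w_k\le(1+\bar w)\log t_n. \tag{3.1}$$

We use the defect bounds

$$\sigma_k=\min\{1,\pi_k/\alpha_k\},\qquad\pi_k=\|g_{k+1}+\alpha_ks_k\|/\|s_k\|.$$

In this section we consider Variant G in Setting I and either variant in Setting II. In Sections 3 and 4, $K$ denotes constants that depend only on the constants in the assumptions, on bounds for $\|F(x^*)-y\|$ and $\|A_0\|_{HS}$, on $\tau$, and on the parameters of the algorithm. They do not depend on $\delta$, $\eta$ or $\dim X$.

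The first lemma is the classical least-change estimate, cf. [3].

**Lemma 3.1.** *Let $A$ and $Z$ be self-adjoint Hilbert-Schmidt operators and $A_+=\mathrm{PSB}(A;x,h)$. Put $\varepsilon=\|(A-Z)\hat h\|$ and $u=(\tilde y-Zh)/\|h\|$. Then*

$$\|A_+-Z\|_{HS}^2\le\|A-Z\|_{HS}^2-\varepsilon^2+2\|u\|^2.$$

*Proof.* With $P=I-\hat h\otimes\hat h$, formula (1.2) reads

$$A_+-Z=P(A-Z)P+\big(u\otimes\hat h+\hat h\otimes u-\langle u,\hat h\rangle\hat h\otimes\hat h\big).$$

The two summands are orthogonal in the Hilbert-Schmidt inner product. Their squared norms are at most $\|A-Z\|_{HS}^2-\varepsilon^2$ and $2\|u\|^2$, respectively. □

For an update performed at $x_k$, we apply this lemma with $Z=0$ in Setting I and with $Z=Z(x_k)$ in Setting II. We call $\varepsilon$ the *model error* of the update. Let

$$W_n=\|x_n-x^*\|^2+2\gamma t_n\varphi(x_n)+\gamma\sum_{k<n}t_k\Delta_k.$$

**Lemma 3.2 (Bounds on the defects).** *Suppose that the iteration does not stop at $x_0,\dots,x_n$ and that $W_k\le\min\{1,\rho^2/4\}$ for $k\le n$. Then iteration $n$ ends with an accepted step, and*

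$$\alpha_n^2+\sum\varepsilon^2+\sum_{k\le n}\pi_k^2\le K\log t_n,\qquad\sum_{k\le n}\sigma_k^2w_k\le\bar S. \tag{3.2}$$

*Here $\sum\varepsilon^2$ runs over all updates up to the end of iteration $n$, and $\bar S$ is a constant of type $K$.*

*Proof.* Suppose that $\alpha/(1+\|A\|)$ is large. Then $x_k+s\in U$, since $\|x_k-x^*\|\le\rho/2$. Also, $\mathrm{ared}$, $\mathrm{pred}$ and $\|g_k\|\|s\|$ all equal $\alpha\|s\|^2$ up to a relative error $K(1+\|A\|)/\alpha$, so the trial is accepted. Thus, if $D$ bounds all values of $\|A\|$ encountered so far,

$$\alpha_k\le K(1+D). \tag{3.3}$$

Next, $\sum_{k<n}t_k\Delta_k\le K$, and any accepted step at $x_n$ has $t_n\Delta_n\le t_n\varphi(x_n)\le K$. By (2.8) and (3.1), the accepted steps with $k\le n$ satisfy

$$\sum\|s_k\|^2\le K,\qquad\sum\|s_k\|\le K\sqrt{\log t_n}. \tag{3.4}$$

*Setting I.* Rejections do not change $A$, so iteration $n$ ends. We have $\|u_k\|^2\le2L^2\varphi(x_{k+1})$. Summing (2.9) gives $\sum_{k\le n}\varphi(x_{k+1})/\alpha_k\le K$. Let $D$ be the largest value of $\|A\|_{HS}$ so far. Then $\sum\|u_k\|^2\le K(1+D)$ by (3.3), and Lemma 3.1 gives $D^2\le K(1+D)$. Hence $D$, $\sum\|u_k\|^2$ and $\sum\varepsilon^2$ are at most $K$.

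*Setting II.* The map $Z$ is bounded and Lipschitz continuous in the Hilbert-Schmidt norm, and every update has $\|u\|\le K\|h\|$. Let $E$ and $E_+$ be the Hilbert-Schmidt distances between $A$ and the value of $Z$ at the current iterate, before and after an update. Lemma 3.1 gives

$$E_+\le(E^2-\varepsilon^2)^{1/2}+K\|h\|. \tag{3.5}$$

The probes have total length at most $\rho$. By (3.4), the sum of all $\|h\|$, and hence every $E$, is at most $K\sqrt{\log t_n}$. In particular, $A$ stays bounded during iteration $n$, which therefore ends. Squaring (3.5) and summing gives $\sum\varepsilon^2\le K\log t_n$.

In both settings, (3.3) now bounds $\alpha_n$. With the operator $A$ used for the accepted trial, the step equation yields

$$g_{k+1}+\alpha_ks_k=(\tilde y_k-As_k)+F'(x_k)^*\big(F(x_{k+1})-F(x_k)-F'(x_k)s_k\big).$$

Thus $\pi_k\le\varepsilon_k+\|u_k\|+ML\|s_k\|/2$, which proves the first bound in (3.2). That bound also holds with any smaller index in place of $n$.

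Finally, (1.3) gives $\sigma_k^2w_k\le\pi_k^2/(\beta\log^2t_k)$. The indices with $2^j\le\log t_k<2^{j+1}$ therefore contribute at most $K2^{j+1}/(\beta4^j)$. Summing over $j\ge0$ proves the second bound. □

**Theorem 3.3 (Regularization property).** *Let Assumptions 2.1 hold, and consider Variant G in Setting I or either variant in Setting II. There is $\xi>0$, with the same dependencies as $K$, such that the following holds if $\|x_0-x^*\|\le\xi$, $\delta\le\xi$ and, in Setting II, $\delta\le\xi\eta$.*

1. *Algorithm 1 is well defined. For $\delta=\eta=0$, it either stops at a point of $\mathcal S$ or converges in norm to one.*
2. *It stops after finitely many steps if $\delta>0$ in Setting I, or if $\eta>0$ in Setting II.*
3. *Consider data with noise levels $0<\delta_l\to0$. In Setting II, let $\eta_l\to0$ and $\delta_l/\eta_l\to0$. Then every subsequence of the stopped iterates has a further subsequence that converges in norm to a point of $\mathcal S$. In particular, they converge to $x^*$ if $\mathcal S=\{x^*\}$.*

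*Proof.* Fix $0<\kappa\le\min\{1,\rho^2/4\}$. We first show that, for small $\xi$,

$$W_n\le\kappa\qquad\text{for all }n<k_*. \tag{3.6}$$

We have $W_0\le K\xi$. Suppose that (3.6) holds up to $n$, so that Lemma 3.2 applies. In Setting II with $\eta>0$, we claim that

$$t_{n+1}\le K/\eta. \tag{3.7}$$

Put $q=(1+\bar w)e^{\bar S+1}$. We may assume $t_n>qe$. The weights $w_k$ of the indices $k<n$ with $t_k\ge t_n/q$ sum to at least $\log(q/(1+\bar w))=\bar S+1$. By (3.2), the good ones among them have total weight at least one.

For such a good index, $\eta<\|g_{k+1}\|\le2\alpha_k\|s_k\|$, so $t_k\Delta_k\ge c_0\eta^2t_k^2w_k/4$. Hence $1\ge W_n\ge\gamma c_0\eta^2t_n^2/(4q^2)$, which proves (3.7).

In every case $\nu t_{n+1}\le K\xi$. If $n+1<k_*$, Lemma 2.4 gives $W_{n+1}\le K\xi\le\kappa$. This proves (3.6).

The bound on $\alpha_n$ in (3.2) implies $t_n^2\ge n/K$. Assertion 1 now follows from Theorem 2.5. Assertion 2 follows from (3.7) in Setting II, and from $\gamma\tau^2\delta^2t_n\le W_n$ in Setting I.

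For assertion 3, apply Lemma 2.4 up to $k_*-1$ and use (2.8) for the last step. This gives

$$\|x_{k_*}-z\|^2\le K\big(\|x_m-z\|^2+t_m\varphi(x_m)+\nu t_{k_*}\big)\qquad(z\in\mathcal S,\ m\le k_*), \tag{3.8}$$

where $\nu t_{k_*}\to0$ as $l\to\infty$.

The acceptance decisions need not depend continuously on the data, so we argue with subsequences, in the spirit of [16]. For fixed $k$, we have $t_k\le e(1+\bar w)^k$. By (1.3) and (3.2), the trial parameters up to iteration $k$ lie in a compact subset of $(0,\infty)$, and their number is bounded. We now extract subsequences trial by trial. Suppose that $x_k^l\to x_k$ and that the current operators $A^l$ converge in norm.

If $\nabla J(x_k)=0$, then $x_k\in\mathcal S$ by (2.1). Estimate (3.8) with $z=x_k$ and $m=k$ finishes the proof.

Otherwise the iteration does not stop at $x_k^l$ for large $l$. Each trial direction satisfies

$$\hat s^l=-(C(x_k^l)+\alpha^lI)^{-1}(A^l\hat s^l+\lambda^lg_k^l),$$

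where $\lambda^l=1/\|s^l\|$, or $\lambda^l=0$ for a singular system. The numbers $\lambda^l$ are bounded because $g_k^l$ has a nonzero limit. The limit of $A^l$ is compact, so a subsequence of $\hat s^l$ converges in norm.

Along a further subsequence, the decision is constant and the increment $h$ of the update, if there is one, has a nonzero limit. By (1.2), the next operators converge, and so do the next iterates.

If the first alternative never occurs, a diagonal argument gives limits $x_k$, $\alpha_k>0$ and $\sigma_k$ for all $k$. They form a descent sequence with defect bounds for exact data, with $t_k^2\ge k/K$ and $\sum\sigma_k^2w_k\le\bar S$. By Theorem 2.5, $x_k\to z\in\mathcal S$ and $t_kf(x_k)\to0$. In (3.8), let first $l\to\infty$ and then $m\to\infty$. □

## 4. A comparison with the Levenberg-Marquardt method

A trial of Variant P requires one linear system, at most two evaluations of $F$, and one evaluation of $F'$.

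**Theorem 4.1 (Complexity).** *Let Assumptions 2.1 hold in Setting II. There is $\xi>0$ such that, if $\|x_0-x^*\|\le\xi$, $0<\eta\le1/2$ and $\delta\le\xi\eta$, Variant P stops after at most*

$$K\eta^{-2/3}\log(1/\eta)$$

*trials, accepted and rejected together.*

*Proof.* We first show that every trial rejected with parameter $\alpha$ has model error

$$\varepsilon>\alpha/8. \tag{4.1}$$

Let $H=C(x_k)+Z(x_k)$, and let $\Lambda$ be a Lipschitz constant of $C+Z$ on $U$, uniform in $\delta$. Put $\ell=\min\{3\alpha/(8\Lambda),\rho/2\}$. By (1.3), $t_k\alpha\ell^2$ is bounded below by a positive constant. Choosing $\kappa$ in (3.6) small, we obtain

$$0\le\varphi(x_k)<\alpha\ell^2/16. \tag{4.2}$$

For $\|h\|\le\ell$, Taylor's theorem gives

$$0\le\varphi(x_k+h)\le\varphi(x_k)+\langle g_k,h\rangle+\tfrac12\langle Hh,h\rangle+\tfrac{\alpha}{16}\|h\|^2. \tag{4.3}$$

Taking $\|h\|=\ell$, with the sign of $h$ chosen so that $\langle g_k,h\rangle\le0$, shows that $H\succeq-\frac\alpha4I$.

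Suppose that $\varepsilon\le\alpha/8$. Then $\langle B\hat s,\hat s\rangle\ge5\alpha/8$, so $s\notin\ker B$, and hence $Bs=-g_k$. For $h=\lambda s$ with $0<\lambda\le1$,

$$\langle g_k,h\rangle+\tfrac12\langle Hh,h\rangle\le-\lambda\big(1-\tfrac\lambda2\big)\langle Hs,s\rangle-\tfrac78\lambda\alpha\|s\|^2\le-\tfrac58\alpha\|h\|^2.$$

If $\|s\|>\ell$, the choice $\|h\|=\ell$ contradicts (4.2) and (4.3). Hence $\|s\|\le\ell$, and the choice $h=s$ gives $\mathrm{ared}\ge\frac9{16}\alpha\|s\|^2$. The trial is accepted, which proves (4.1).

An accepted parameter $\alpha_k$ equals $\theta\alpha_{k-1}$, or $\Theta$ times the last parameter rejected in iteration $k$, or the lower bound in (1.3). In the last case, $\alpha_k^2=\beta w_k\log^2t_k$. By (3.1), (3.2) and (4.1),

$$(1-\theta^2)\sum_{k<n}\alpha_k^2\le K\log^3t_n\qquad(n\le k_*). \tag{4.4}$$

Hölder's inequality now gives

$$n\le\Big(\sum_{k<n}\alpha_k^2\Big)^{1/3}\Big(\sum_{k<n}\alpha_k^{-1}\Big)^{2/3}\le Kt_n^{2/3}\log t_n.$$

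If there are $R$ rejections in the first $n$ iterations, then $\alpha_{n-1}\ge\theta^n\Theta^R\alpha_{-1}$. By (3.2), $R\le K(n+\log t_n)$. Take $n=k_*$ and use (3.7). □

No parameter rule gives LM this complexity.

**Proposition 4.2 (Lower bound for LM).** *There is an ill-posed problem satisfying Assumptions 2.1 and Setting II with the following property. For every $\xi\in(0,1]$ there is $x_0$ with $\|x_0-x^*\|\le\xi$ such that, for all sufficiently small $\eta$, LM with exact data and any parameters $\alpha_k>0$ needs at least*

$$\frac{\xi}{K\eta\log^3(1/\eta)}$$

*steps to reach $\|g_k\|\le\eta$.*

*Proof.* Let $X=\ell^2$, $Y=(\ell^2)^3$, $y=0$ and

$$F(x)=\big(2^{-j}x_j,\ j^{-1}\cos x_j,\ j^{-1}\sin x_j\big)_{j\ge1}.$$

Then $x^*=0$ and $f(x)=\frac12\sum4^{-j}x_j^2$. The Hessian is compact, and Remark 2.2(b) applies. The operator $F''(x)^*w$ is diagonal. Its $j$-th entry and the Lipschitz constant of that entry are bounded by the norm of the $j$-th block of $w$. Hence all smoothness assumptions hold.

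For every $x$ we have $C(x)=\operatorname{diag}(4^{-j}+j^{-2})$. An LM step thus multiplies the $j$-th coordinate by

$$1-\frac{4^{-j}}{4^{-j}+j^{-2}+\alpha_k}\ge1-j^24^{-j}.$$

Start at $x_0=(\xi/(2j))_j$. By Bernoulli's inequality, $\|g_k\|\ge4^{-j}\xi/(4j)$ for $k\le4^j/(2j^2)$. Choose the largest $j$ with $4^{-j}\xi/(4j)>\eta$. Then $j\le K\log(1/\eta)$ and $4^j\ge\xi/(Kj\eta)$, which gives the claim. □

The safeguard also preserves the convergence order obtained in [15] for well-posed problems.

**Corollary 4.3 (Q-super-linear convergence).** *Let Assumptions 2.1 hold in Setting II, let $\delta=\eta=0$, and let $J''(x^*)$ be boundedly invertible. If $\|x_0-x^*\|\le\xi$ with $\xi$ from Theorem 4.1, then Variant P stops at $x^*$ or converges to it Q-super-linearly.*

*Proof.* Constants may now also depend on $\|J''(x^*)^{-1}\|$. Near $x^*$, both $f^{1/2}$ and $\|\nabla f\|$ are comparable to $\|x-x^*\|$. By (2.1), $f$ is nondecreasing along rays from $x^*$. Hence $\mathcal S=\{x^*\}$, and an infinite run converges to $x^*$.

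For large $k$, monotonicity of $f(x_k)$ gives $\|s_k\|\le K\|x_k-x^*\|$, and therefore

$$\|x_{k+1}-x^*\|\le K(\alpha_k+\pi_k)\|x_k-x^*\|. \tag{4.5}$$

The bound (1.3) implies $t_n\le Kn^{3/2}$. By (3.2) and (4.4), $\sum_{k<n}(\alpha_k+\pi_k)^2=o(n)$. The arithmetic-geometric mean inequality applied to (4.5) shows that $\sum\|s_k\|<\infty$.

Now (3.5) gives $\sum\varepsilon^2<\infty$, so $\pi_k\to0$. By (4.1), the rejected parameters are finite in number or tend to zero. Hence $\alpha_k\to0$, and (4.5) proves the claim. □

## 5. Divergence without the safeguard

Let $F=T$ be linear, $x^*=0$, $y^\delta=y=0$ and $A_0=a_0\otimes a_0$. Then $\tilde y=0$, and (1.1) produces $A_k=a_k\otimes a_k$. With $R_k=\alpha_k(T^*T+\alpha_kI)^{-1}$,

$$a_{k+1}=a_k-\langle a_k,\hat s_k\rangle\hat s_k,\qquad x_{k+1}=R_k(x_k+\mu_ka_k),\qquad g_{k+1}=-\alpha_k(s_k-\mu_ka_k), \tag{5.1}$$

where

$$\mu_k=-\frac{\langle a_k,s_k\rangle}{\alpha_k}=\frac{\langle a_k,(I-R_k)x_k\rangle}{\alpha_k+\langle a_k,R_ka_k\rangle}. \tag{5.2}$$

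Every step reduces the misfit, since

$$\mathrm{ared}\ge\mathrm{pred}=\tfrac12\|Ts_k\|^2+\tfrac12\langle a_k,s_k\rangle^2+\alpha_k\|s_k\|^2. \tag{5.3}$$

Finally, because $a_{k+1}\perp s_k$, the numbers $b_k=\langle a_k,x_k\rangle$ satisfy

$$b_{k+1}-b_k=\langle a_{k+1}-a_k,x_k\rangle. \tag{5.4}$$

Both results below rest on the same mechanism. For small $\alpha_k$, the false curvature $A_k$ makes the steps nearly orthogonal to $a_k$, so the update hardly corrects it. The iterates then stay near a hyperplane that misses the solution. Ill-posedness lets the residual tend to zero there, but only along an unbounded sequence.

**Theorem 5.1 (Divergence for summable parameters).** *Let $T\in L(X,Y)$ be injective with non-closed range, and let $\alpha_k>0$ with $\sum\alpha_k<\infty$. For every $\xi>0$ there are $x_0$ and a positive semidefinite $A_0$ of rank one, both of norm at most $\xi$, such that (1.1) with exact data satisfies*

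$$\|x_k\|\to\infty,\qquad\|x_k\|\ge\|x_0\|/4\quad\text{for all }k.$$

*Proof.* Fix a unit vector $u$ and put $\lambda=\sqrt\xi$. We take $a_0=\lambda v_0$ and $x_0=v_0\pm u$, where the unit vector $v_0$ is constructed below and the sign ensures $\lambda\le b_0\le2\lambda$. Rescaling $x_0$ rescales all iterates and leaves the $a_k$ unchanged, so we need not make $x_0$ small.

*Step 1: choice of $v_0$.* We require $\|T^*Tv_0\|\le\frac12\|T^*Tu\|$, which bounds $\|s_0\|$ from below. Pairing the identity $(T^*T+A_{k+1}+\alpha_{k+1}I)s_{k+1}=(A_k+\alpha_kI)s_k$ with $s_k$ gives

$$(\|T\|^2+\alpha_{k+1})\|s_{k+1}\|\ge\alpha_k\|s_k\|.$$

Also $\|Tx_k\|\le2\|T\|$. Hence there are numbers $\Lambda_n$, independent of $v_0$, such that

$$\|Tx_k\|\le\Lambda_n\alpha_k\|s_k\|\qquad(k\le n).$$

Define $N_n>0$ by $N_n^4=\sum_{k\ge n}\alpha_k\big/\sum_{k\ge0}\alpha_k$. Then $N_0=1$, $N_n\downarrow0$ and $\sum\alpha_n/N_n^2<\infty$.

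Since the range is not closed, there is an orthonormal sequence $(u_j)$ for which $\|Tu_j\|$ is below any prescribed positive sequence. The unit vectors

$$v_n=N_n^{-1}\sum_{j\ge n}(N_j^2-N_{j+1}^2)^{1/2}u_j$$

satisfy $\langle v_0,v_n\rangle=N_n$ and $\|Tv_n\|\le\varepsilon_n$, where the numbers $\varepsilon_n>0$ can be prescribed. We require

$$(n+1)\Lambda_n\varepsilon_n\le N_n/2,\qquad\|T\|\varepsilon_n\sum_{k<n}\alpha_k^{-1}\le1. \tag{5.5}$$

*Step 2: the vectors $a_k$ hardly move.* Put $\zeta_k=\langle a_k,\hat s_k\rangle$, so that $|\zeta_k|\le\|a_k\|\le\lambda$. Fix $n$ and let $q_k=\langle a_k,v_n\rangle$. For $k\le n$, the last identity in (5.1) gives

$$|\langle\hat s_k,v_n\rangle+\zeta_kq_k/\alpha_k|\le\Lambda_n\varepsilon_n. \tag{5.6}$$

Hence $q_{k+1}\ge(1+\zeta_k^2/\alpha_k)q_k-\lambda\Lambda_n\varepsilon_n$. Since $q_0=\lambda N_n$, induction and (5.5) show that $q_k\ge\lambda N_n/2$ for $k\le n$, and that the decreases of $q_0,\dots,q_n$ sum to at most $\lambda N_n/2$. Now (5.6) with $k=n$ yields

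$$|\zeta_n|\le3\alpha_n/(\lambda N_n).$$

Thus the tail of $\sum|\zeta_n|/N_n$ is small, uniformly in our choices.

For the finitely many remaining terms, (5.2) gives $|\zeta_k|\le\Lambda_k\|Ta_k\|$. Consequently, $\|Ta_{k+1}\|\le(1+\|T\|\Lambda_k)\|Ta_k\|$, while $\|Ta_0\|\le\lambda\varepsilon_0$. Taking $\varepsilon_0$ small, we obtain

$$\sum_k|\zeta_k|/N_k\le\lambda/64. \tag{5.7}$$

*Step 3: a growth bound.* We show by induction that $\|x_n\|\le32/N_n$. Suppose this holds for all $k<n$. By (5.4) and (5.7), the total variation of $b_0,\dots,b_n$ is at most $\lambda/2$. Hence

$$\lambda/2\le b_k\le5\lambda/2\qquad(k\le n). \tag{5.8}$$

Put $z_k=(b_k/q_k)v_n$. By Step 2, the total variation of $1/q_0,\dots,1/q_n$ is at most $5/(\lambda N_n)$. It follows that $\|z_k\|\le5/N_n$ and $\sum_{k<n}\|z_{k+1}-z_k\|\le14/N_n$.

Since $A_k(x_k-z_k)=0$,

$$(T^*T+A_k+\alpha_kI)(x_{k+1}-z_k)=\alpha_k(x_k-z_k)-T^*Tz_k.$$

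Therefore $\|x_{k+1}-z_k\|\le\|x_k-z_k\|+\|T\|\varepsilon_n\|z_k\|/\alpha_k$. Summing and using (5.5) gives $\|x_n\|\le2+(5+5+14+5)/N_n\le32/N_n$.

*Step 4: divergence.* Estimate (5.8) now holds for all $k$, so $\|x_k\|\ge1/2\ge\|x_0\|/4$. By (5.7), $a_k$ converges in norm. By (5.1) and (5.3), $g_k\to0$. Since $T$ is injective, any bounded subsequence of $(x_k)$ would converge weakly to zero. Then $b_k\to0$ along it, contradicting (5.8). □

Exact data are admissible at every noise level. Theorem 5.1 therefore shows that no stopping rule can make this iteration a regularization method.

For GRSE, we must also check that the angle test $\mathrm{pred}>p\|g_k\|\|s_k\|$ does not intervene. The next theorem covers the values $\theta=1/2$ and $p=10^{-4}$ used in [15].

**Theorem 5.2 (Divergence of GRSE).** *Let $\alpha_0>0$, $\theta,c\in(0,1)$ and $0<p\le\theta/2$. Let $T=\operatorname{diag}((\alpha_0\theta^j)^{1/2})_{j\ge0}$ on $\ell^2$. For every $\xi\in(0,1/2]$ there are $m\in\mathbb N$, a point $x_0$ with $\|x_0\|=\xi$, and $A_0$ of rank one with $\|A_0\|\le\xi$, such that GRSE with exact data accepts every step and*

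$$\|x_k\|\ge\tfrac\xi2(1+k/m)^{1/4}\qquad\text{for all }k.$$

*The same iterates arise from the exact initialization $A_0=Z(x_0)$ for a smooth nonlinear operator. This operator depends on $\xi$, but satisfies Assumptions 2.1 and Setting I on the unit ball with constants independent of $\xi$.*

*Proof.* We analyze (5.1) with $\alpha_k=\alpha_0\theta^k$ and check the tests afterwards. By homogeneity, take $\|x_0\|=1$ in Steps 1–3. In this proof, $K$ depends only on $\theta$ and $\alpha_0$, and $o(1)$ refers to $m\to\infty$, uniformly in all indices.

Put

$$N_j=(1+j/m)^{-1/2},\qquad n_j=N_j-N_{j+1},\qquad j_0=\lceil\sqrt m\rceil,\qquad\lambda=m^{-2}.$$

Elementary estimates give

$$n_j\le\frac{N_j^3}{2m},\qquad1\le\frac{n_j}{n_{j+1}}\le\Big(1+\frac1m\Big)^{3/2},\qquad\sum_{i<k}\frac{n_i}{N_i^2}\le\frac1{N_k}. \tag{5.9}$$

Write $x_k=(X_{kj}\sqrt{n_j})_j$ and $a_k=\lambda(H_{kj}\sqrt{n_j})_j$. Start with $X_{0j}=1$ and $H_{0j}=\mathbf 1_{j\ge j_0}$.

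The diagonal entries of $R_k$ are $R_{kj}=(1+\theta^{j-k})^{-1}$. Their products $\Pi_{ik}^j=\prod_{l=i}^{k-1}R_{lj}$ satisfy

$$|\Pi_{0k}^j-\mathbf 1_{j\ge k}|\le K\theta^{|j-k|}. \tag{5.10}$$

Let $D_k=\sum_{i<k}\sup_j|H_{i+1,j}-H_{ij}|$. We claim that

$$D_k\le\vartheta,\qquad|N_kX_{kj}-\Pi_{0k}^j|\le\vartheta\,\theta^{(k-j)_+/2}\quad\text{for all }j, \tag{5.11}$$

with $\vartheta=o(1)$. For $k=0$ this holds with $\vartheta=0$. We assume it up to $k$ with a small fixed $\vartheta$, and prove it for $k+1$ with $\vartheta=o(1)$.

*Step 1: the vectors $a_k$.* Let $i\le k$. By (5.10) and (5.11),

$$|(1-R_{ij})X_{ij}|\le K\theta^{|j-i|/2}/N_i.$$

For large $m$ we also have $n_j\le n_i\theta^{-|j-i|/4}$. Put $\Omega_i=D_i+\theta^{(j_0-i)_+/4}$. The numerator in (5.2) is then at most $K\lambda n_i\Omega_i/N_i$ in modulus. The coordinates $j\ge\max\{i,j_0\}$ show that the denominator is at least $\alpha_i+\lambda^2N_i/K$. Hence

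$$\lambda|\mu_i|\le K\frac{n_i}{N_i^2}\,\frac{\lambda^2N_i}{\alpha_i+\lambda^2N_i}\,\Omega_i\le K\frac{n_i}{N_i^2}\le\frac Km. \tag{5.12}$$

In particular, $\|\mu_ia_i\|=o(1)\sqrt{n_i}/N_i$. Since $s_i=-(I-R_i)x_i+\mu_iR_ia_i$, it follows that

$$\|s_i\|=\frac{\sqrt{n_i}}{N_i}\big(\varsigma_i+O(\vartheta)+o(1)\big),\qquad\varsigma_i^2=\sum_j(\Pi_{0i}^j-\Pi_{0,i+1}^j)^2. \tag{5.13}$$

Here $K\ge\varsigma_i\ge\frac12\prod_{l\ge1}(1+\theta^l)^{-1}>0$. Thus $\|s_i\|\ge\sqrt{n_i}/(KN_i)$ if $\vartheta$ is small.

We have $a_{i+1}-a_i=\alpha_i\mu_is_i/\|s_i\|^2$ and $|X_{i+1,j}-X_{ij}|\le K/N_i$. With (5.12), this gives

$$D_{i+1}-D_i\le K\chi_i\Omega_i,\qquad\chi_i:=\frac{\alpha_i}{\alpha_i+\lambda^2N_i}\le\min\{1,Km^4\theta^{i/2}\}.$$

Now $\sum\chi_i\le K\log m$ and $\sum\chi_i\theta^{(j_0-i)_+/4}\le Km^4\theta^{j_0/4}$. The discrete Gronwall inequality yields

$$D_{k+1}\le m^K\theta^{\sqrt m/4}=o(1).$$

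Since $\sum_j|X_{ij}|n_j\le K$, identity (5.4) now gives

$$\sum_jH_{k+1,j}X_{k+1,j}n_j=N_{j_0}+o(1)=1+o(1). \tag{5.14}$$

*Step 2: the iterates.* Put $\bar X=1+\lambda\sum_{i\le k}\mu_i$. Solving the recursion in (5.1),

$$X_{k+1,j}-\bar X\,\Pi_{0,k+1}^j=\sum_{i\le k}\lambda\mu_i\,\Pi_{i,k+1}^j(H_{ij}-\Pi_{0i}^j).$$

We have $\Pi_{i,k+1}^j\le\theta^{(k-j)_+}$ and $|H_{ij}-H_{0j}|=o(1)$. Moreover, (5.10) implies

$$\sum_{i\le k}|H_{0j}-\Pi_{0i}^j|\le K+j_0+(k-j)_+.$$

By (5.9) and (5.12),

$$|X_{k+1,j}-\bar X\,\Pi_{0,k+1}^j|\le\theta^{(k-j)_+}\Big(\frac{o(1)}{N_{k+1}}+K\frac{\sqrt m+(k-j)_+}{m}\Big)\le\frac{o(1)}{N_{k+1}}\theta^{(k+1-j)_+/2}.$$

By (5.10), also $\sum_jH_{k+1,j}\Pi_{0,k+1}^jn_j=(1+o(1))N_{k+1}$. Inserting these two estimates into (5.14) gives $N_{k+1}\bar X=1+o(1)$. This completes the induction for (5.11). In particular,

$$\|x_k\|^2=(1+o(1))/N_k,$$

which is the asserted growth.

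*Step 3: the tests.* By (5.3), it suffices to show that $\alpha_k\|s_k\|>p\|g_k\|$.

For $k\ge1$, the identity $\Pi_{0k}^{j+1}=\Pi_{0,k-1}^j/(1+\theta^{j+1})$ gives $\varsigma_k\ge\varsigma_{k-1}/(1+\theta)$. By (5.1), $\|g_k\|=(1+o(1))\alpha_{k-1}\|s_{k-1}\|$. Together with (5.13), this yields

$$\alpha_k\|s_k\|\ge\Big(\frac{\theta}{1+\theta}-o(1)\Big)\|g_k\|>p\|g_k\|.$$

For $k=0$, the inequality $R_0\succeq\frac12I$ gives $\alpha_0\|s_0\|\ge(\frac12-o(1))\|g_0\|>p\|g_0\|$.

*Step 4: exact initialization.* Restore $\|x_0\|=\xi$. Fix a smooth cutoff function $\chi$ that equals one near zero and vanishes on $[1,\infty)$. Put $F(x)=(Tx,\psi(x))$, where

$$\psi(x)=\chi\Big(\frac{\|x-x_0\|^2}{\lambda^2}\Big)\Big(\lambda^2+\frac{\langle a_0,x-x_0\rangle^2}{2\lambda^2}\Big).$$

Then $|\psi|\le K\lambda^2$, $\|\psi'\|\le K\lambda$ and $\|\psi''\|\le K$. Moreover, $\psi'(x_0)=0$ and $Z(x_0)=\psi(x_0)\psi''(x_0)=A_0$.

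By (5.3) and (5.13), both $\|Tx_0\|$ and $\|Tx_0\|-\|Tx_1\|$ are comparable to $\xi/\sqrt m$. For large $m$ this is much larger than $\lambda$. Since $\|Tx_k\|$ decreases, the points $x_k$ with $k\ge1$ lie outside the support of $\psi$. All secant vectors $\tilde y_k$ therefore vanish. The run coincides with the linear one, except that its first actual reduction is larger.

On the support of $\psi$ we have $\|Tx\|\ge\xi/(K\sqrt m)$. For large $m$, it follows on the unit ball that

$$\|F(x)-F'(x)x\|\le\tfrac12\|F(x)\|,\qquad|\langle\nabla f(x),v\rangle|\le2f(x)+f(v).$$

As $\mathcal S=\{0\}$, the assumptions hold with $\omega=1/2$, $\gamma=1$ and $\Gamma=2$. □

## 6. Conclusion

Adding $\alpha_kI$ to a structured secant model does not by itself regularize an ill-posed problem. If $\alpha_k$ decays too quickly, false curvature persists and can drive the iterates to infinity while every step is accepted. Under the stated cone and smoothness conditions, the bound (1.3) prevents this near a minimizer. In Setting II, Variant P is also polynomially faster than LM in the worst case.

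The results are local, and we prove no rate for the error in terms of $\delta$. We claim no advantage over LM for attainable data, where logarithmically many LM steps can suffice [9].

We have also not determined the best exponent in (1.3). Theorem 3.3 admits $1/3$, up to a logarithm. A lower bound $t_k^{-a}$ with $1/2<a\le1$ still permits summable parameters, for which Theorem 5.1 applies. The range between these exponents remains open.
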